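# A Short Proof of Near-Optimal Regret in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime (DTR) selects each of $K$ treatments in light of the patient's record so far. Zhang and Bareinboim showed that their algorithm `UC-DTR` learns such a regime with regret $\tilde{\mathcal O}(K\sqrt{|\mathcal S||\mathcal X|T})$. We give a short proof of this theorem for the same algorithm, with the same constants, simultaneously for all $T$. A rejection argument compares whole trajectories of the true and optimistic models, after which each episode is treated as one round of a bandit problem. The proof uses no conditional value functions, Bellman equations or induction over stages. It also yields the corresponding bound for learning with confounded observations.

## 1 Introduction

A chronic illness is usually treated in rounds: the physician prescribes, observes the response, and prescribes again. Dynamic treatment regimes [10] formalize this process. When the effects of treatment are unknown, a regime must be learned from successive patients, and the cost of learning is measured by regret. Zhang and Bareinboim [16] proposed the optimistic algorithm `UC-DTR` for this task. Their main result [16, Thm. 1] bounds its regret with high probability.

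Their proof follows the analysis of UCRL2 [7]. It splits the regret into three sums, builds hybrid DTRs between the true and optimistic models, and telescopes the conditional values of these hybrids. Transition noise and reward noise receive separate concentration arguments. The validity of the confidence sets and a counting estimate are taken from [7].

The simplest general analysis of such algorithms that we know is due to Neu and Pike-Burke [11]. It passes from the optimistic model to optimistic Bellman equations, bounds their solutions, and unrolls them along the observed trajectories. It assumes known rewards, and the validity of the confidence sets is a separate input. Recent expositions also work through optimistic value functions [4, 5], following [3]. Rosenberg and Mansour [12] use occupancy measures instead, which they compare layer by layer. Shah et al. [13] treat policies on a tree as bandit arms, but for a different algorithm with known rewards.

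We avoid the stage-by-stage comparison altogether. Draw a trajectory from the true model, and reject each step to the extent that the optimistic model finds it less likely. The distribution of what survives is dominated by that of the optimistic model. Consequently, *the outcome plus the model errors met along the trajectory has mean at least the optimistic value*. This is one bounded random variable per episode, and the rest is an upper-confidence argument of the kind used for bandits [2].

The ingredients have precedents. Our Lem. 1 is a form of the simulation lemma [8], and its proof is the classical maximal coupling. Lobel and Parr [9] likewise replace the Bellman recursion by the overlap of two distributions, under a uniform bound on the model error. Turning a bounded reward into a coin flip appears in [1]. The union bound over subsets comes from [15], and the visit count is the usual one [7].

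Our contributions are the following. (1) We combine these ideas into a complete proof of [16, Thm. 1] that treats transitions and rewards identically and assumes only Hoeffding's lemma and Ville's inequality. (2) We observe that the factor $K$ can be replaced by a constant when every domain has at least two elements. (3) We recover the bound for the causal variant of the algorithm [16, Thm. 7].

### 1.1 Preliminaries

Variables are written in upper case, values in lower case and domains in calligraphic type. We write $\bar x_k=(x_1,\dots,x_k)$ and $\bar{\mathcal X}_k=\mathcal X_1\times\dots\times\mathcal X_k$. Logarithms are natural, and $a_+=\max\{a,0\}$. The total variation distance between two distributions on a finite set is
$$
d(p,q)=\tfrac12\|p-q\|_1=\sum_s\big(p(s)-q(s)\big)_+=\max_A\big(p(A)-q(A)\big)\in[0,1].
$$
We use two classical facts.

- **Hoeffding's lemma** [6]. If $\xi\in[0,1]$, then $E[e^{\lambda(E[\xi|\mathcal G]-\xi)}\mid\mathcal G]\le e^{\lambda^2/8}$ for every real $\lambda$ and every $\sigma$-field $\mathcal G$.
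- **Ville's inequality** [14]. A nonnegative supermartingale started at $1$ ever reaches the level $a>0$ with probability at most $1/a$.

## 2 Optimizing Dynamic Treatment Regimes Online

We first recall the model and the algorithm of [16].

**Definition 1 (Dynamic Treatment Regime).** A DTR with $K\ge1$ stages generates states and treatments $S_1,X_1,\dots,S_K,X_K$ with finite domains, followed by an outcome $Y\in[0,1]$. Each variable is a function of its predecessors and of an unobserved $U$. A policy $\pi$ overrides the treatments, choosing $X_k$ by a rule $\pi_k(x_k|\bar s_k,\bar x_{k-1})$.

Put $\mathcal S=\bar{\mathcal S}_K$ and $\mathcal X=\bar{\mathcal X}_K$. For $0\le k\le K$, a *history of length $k$* is a pair $h_k=(\bar s_k,\bar x_k)$. There are $n_k=|\bar{\mathcal S}_k||\bar{\mathcal X}_k|$ of them, with $n_0=1$. The expected outcome $V_\pi(M)$ of a policy in a DTR $M$ is determined by the interventional transition probabilities $P_{\bar x_k}(s_{k+1}|\bar s_k)$, $0\le k<K$, and the mean rewards $E_{\bar x_K}[Y|\bar s_K]$. At impossible histories these parameters are fixed arbitrarily.

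A learner faces an unknown DTR $M^*$ with optimal policy $\pi^*$. In episode $t$ it runs a policy $\pi_t$ on a fresh draw of $U$, and observes histories $H_0^t,\dots,H_K^t$ and an outcome $Y^t$. The learner has no access to $U$. Hence, given everything up to and including $H_k^t$, the next state follows the transition probabilities of $M^*$ if $k<K$, and $Y^t$ has the corresponding mean reward if $k=K$. The regret is
$$
R(T)=\sum_{t=1}^T\big(V_{\pi^*}(M^*)-Y^t\big).
$$

### 2.1 The UC-DTR Algorithm

> **Algorithm 1: `UC-DTR`** [16], with parameter $\delta\in(0,1)$. In episode $t=1,2,\dots$:
>
> 1. Let $N^t(h)$ count the earlier episodes that passed through $h$. From those episodes, form the empirical transition probabilities $\hat P^t$ and mean rewards $\hat E^t$. Set them to zero if $N^t(h)=0$.
> 2. Let $\mathcal M_t$ consist of the DTRs that satisfy, at all histories,
> $$\big\|P_{\bar x_k}(\cdot|\bar s_k)-\hat P^t_{\bar x_k}(\cdot|\bar s_k)\big\|_1\le\sqrt{\frac{6|\mathcal S_{k+1}|\log(2Kn_kt/\delta)}{\max\{1,N^t(h_k)\}}}\qquad(0\le k<K),\tag{1}$$
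> $$\big|E_{\bar x_K}[Y|\bar s_K]-\hat E^t_{\bar x_K}[Y|\bar s_K]\big|\le\sqrt{\frac{2\log(2Kn_Kt/\delta)}{\max\{1,N^t(h_K)\}}}.\tag{2}$$
> 3. Choose $(\pi_t,M_t)$ to maximize $V_\pi(M)$ over policies $\pi$ and $M\in\mathcal M_t$, and run $\pi_t$.

All we need from Step 3 is that $(\pi_t,M_t)$ is fixed before episode $t$ begins and that
$$
M^*\in\mathcal M_t\quad\Longrightarrow\quad M_t\in\mathcal M_t\ \text{ and }\ V_{\pi_t}(M_t)\ge V_{\pi^*}(M^*).\tag{3}
$$
Every maximizer has this property.

We have counted the law of $S_1$ as the transition with $k=0$. The planner described in [16, Eq. (5)] does not estimate that law, and instead maximizes the expected outcome from each $s_1$ separately. It also satisfies Eq. (3) once its model $M_t$ is given, for the analysis, the true law of $S_1$. Our proof therefore covers both conventions.

### 2.2 Theoretical Analysis

Write $L_T=\log(2K|\mathcal S||\mathcal X|T/\delta)$. The proofs of the following statements are in Appendix I.

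**Theorem 1** ([16, Thm. 1])**.** *Run `UC-DTR` with parameter $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$
R(T)\le12K\sqrt{|\mathcal S||\mathcal X|TL_T}+4K\sqrt{T\log(2T/\delta)}.
$$

We begin by regarding the reward as one more transition. Set $\mathcal S_{K+1}=\{0,1\}$, and describe a DTR $M$ by distributions $p_{h_k}$ on $\mathcal S_{k+1}$:
$$
p_{h_k}=P_{\bar x_k}(\cdot|\bar s_k)\quad(k<K),\qquad p_{h_K}(1)=1-p_{h_K}(0)=E_{\bar x_K}[Y|\bar s_K].
$$
A policy then gives a trajectory $\omega=(\bar s_{K+1},\bar x_K)$ the probability
$$
P^M_\pi(\omega)=\pi(\omega)\prod_{k=0}^Kp_{h_k}(s_{k+1}),\qquad\text{where }\pi(\omega)=\prod_{k=1}^K\pi_k(x_k|\bar s_k,\bar x_{k-1}).
$$
The histories keep their original law, and $V_\pi(M)=P^M_\pi(S_{K+1}=1)$. The last coin is only a device of the analysis, so $Y$ need not be binary.

**Lemma 1.** *Let DTRs $M$ and $M'$ be described by $p$ and $q$, respectively. For every policy $\pi$,*
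$$
V_\pi(M')\le V_\pi(M)+E^M_\pi\Big[\sum_{k=0}^Kd(p_{H_k},q_{H_k})\Big].
$$

The expectation is taken in $M$. When $M=M^*$, the errors are thus charged to the histories that the learner really visits, and each visit adds a sample at the history charged.

The number of histories typically grows geometrically with their length. Keeping track of this in the last line of the proof removes the leading factor $K$.

**Corollary 1.** *Suppose that $|\mathcal S_k|,|\mathcal X_k|\ge2$ for $k=1,\dots,K$. With probability at least $1-\delta$, `UC-DTR` satisfies $R(T)\le16\sqrt{|\mathcal S||\mathcal X|TL_T}$ for all $T\ge1$.*

This is within a factor $\mathcal O(\sqrt{L_T})$ of the worst-case lower bound stated in [16, Thm. 3] for the same domains.

## 3 Learning with Causal Bounds

Confounded observations confine the parameters of $M^*$ to known intervals [16, Sec. 3.1]. Let $\mathcal C$ be a family of such intervals, one for each transition probability with $1\le k<K$ and one for each mean reward. As in [16], we assume that they contain the true values.

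For $1\le k<K$, let $\|\mathcal C_k\|_1$ be the largest total length of the intervals attached to a single history of length $k$. Let $\|\mathcal C_K\|_1$ be the largest length of a reward interval, and put $\|\mathcal C\|_1=\sum_{k=1}^K\|\mathcal C_k\|_1$. The algorithm UC$^c$-DTR [16, Alg. 2] adds these intervals as constraints to the planner that optimizes from each $s_1$. If the constraints are infeasible, any policy and model may be chosen.

**Theorem 2** ([16, Thm. 7])**.** *Run UC$^c$-DTR with parameter $\delta\in(0,1)$ and bounds $\mathcal C$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$
R(T)\le\min\Big\{12K\sqrt{|\mathcal S||\mathcal X|TL_T},\ \|\mathcal C\|_1T\Big\}+4K\sqrt{T\log(2T/\delta)}.
$$

## 4 Conclusion

The value of a policy in a DTR is the probability of a single event, so two models can be compared by rejecting trajectories. This one step replaces the hybrid models of [16] and the Bellman analysis of [11]. What remains of the high-probability guarantees for `UC-DTR` and UC$^c$-DTR is one deviation inequality and a count of visits.

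## Appendix I. Proofs

### Proof of Lemma 1

Draw $\omega$ from $P^M_\pi$. Given $\omega$, reject each step $k=0,\dots,K$ independently with probability
$$
\Big(1-\frac{q_{h_k}(s_{k+1})}{p_{h_k}(s_{k+1})}\Big)_+ .
$$
The denominators are positive almost surely. Given only $H_k=h$, step $k$ is rejected with probability $\sum_s(p_h(s)-q_h(s))_+=d(p_h,q_h)$. The probability of drawing $\omega$ and rejecting nothing is
$$
\pi(\omega)\prod_{k=0}^K\min\{p_{h_k}(s_{k+1}),\,q_{h_k}(s_{k+1})\}\le P^{M'}_\pi(\omega).
$$
Therefore
$$
\begin{aligned}
1-V_\pi(M)&\le P(S_{K+1}=0,\text{ no rejection})+P(\text{some rejection})\\
&\le1-V_\pi(M')+\sum_{k=0}^KE^M_\pi\big[d(p_{H_k},q_{H_k})\big].\qquad\square
\end{aligned}
$$

### Proof of Theorem 1

From now on, $p$ describes $M^*$ and $q^t$ describes $M_t$. Put $m_k=|\mathcal S_{k+1}|$, so that $m_K=2$. We need Hoeffding's inequality at all sample sizes, in the following standard form.

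**Lemma 2.** *Let $(\mathcal G_t)_{t\ge0}$ be a filtration. Let $I_t\in\{0,1\}$ be $\mathcal G_{t-1}$-measurable and $\xi_t\in[0,1]$ be $\mathcal G_t$-measurable. Put*
$$
\nu_t=\sum_{i=1}^tI_i,\qquad D_t=\sum_{i=1}^tI_i\big(E[\xi_i|\mathcal G_{i-1}]-\xi_i\big).
$$
*Fix $c>1$ and $m\ge1$. With probability at least $1-2c^{-2m}$, we have $D_t\le\sqrt{m\nu_t\log(c\nu_t)}$ for all $t$ with $\nu_t\ge1$.*

*Proof.* Fix $n\ge1$, and set $x=\sqrt{mn\log(cn)}$ and $\lambda=4x/n$. By Hoeffding's lemma, $\exp(\lambda D_t-\lambda^2\nu_t/8)$ is a supermartingale started at $1$. If $\nu_t=n$ and $D_t>x$ for some $t$, it exceeds $e^{2x^2/n}=(cn)^{2m}$. By Ville's inequality this has probability at most $(cn)^{-2m}$. Sum over $n$, using $\sum_nn^{-2}<2$. $\square$

**Lemma 3.** *With probability at least $1-\delta/2$, for all $t$ we have $M^*\in\mathcal M_t$ and, for every $k$ and every history $h$ of length $k$,*
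$$
d(p_h,q^t_h)\le\sqrt6\,r_t(h),\qquad\text{where }r_t(h)=\sqrt{\frac{m_k\log(2Kn_kt/\delta)}{\max\{1,N^t(h)\}}}.\tag{4}
$$

*Proof.* If $N^t(h)=0$, the left sides of Eqs. (1), (2) and (4) are at most $1$, while the right sides are at least $\sqrt{2\log2}>1$. So only visited histories matter.

Record the observation following $H_k^t$ as a distribution $\zeta_k^t$ on $\mathcal S_{k+1}$: the point mass at $S^t_{k+1}$ if $k<K$, and $(1-Y^t,Y^t)$ if $k=K$. Its conditional mean is $p_{H_k^t}$. Let $\hat p^t_h$ be the average of the records made at $h$ before episode $t$. Then Eqs. (1) and (2) describe $d$-balls around $\hat p_h^t$, of radii $\frac{\sqrt6}{2}r_t(h)$ and $r_t(h)$ respectively.

Fix $h$ and a nonempty proper subset $A\subset\mathcal S_{k+1}$. Apply Lem. 2 with $\mathcal G_{t-1}$ generated by everything up to and including $H_k^t$, and with
$$
I_t=I_{\{H_k^t=h\}},\qquad\xi_t=\zeta_k^t(A),\qquad m=m_k,\qquad c=2Kn_k/\delta>2.
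$$
Here $\nu_{t-1}=N^t(h)\le t$ and $D_{t-1}=N^t(h)\big(p_h(A)-\hat p_h^t(A)\big)$. A union bound over $A$ gives $d(p_h,\hat p_h^t)\le r_t(h)$ whenever $N^t(h)\ge1$, except with probability at most
$$
2(2^m-2)\,c^{-2m}\le4^{m-1}c^{-2m}\le c^{-2}.
$$
The first inequality is $(2^{m-1}-2)^2\ge0$. Summed over all histories, the failure probability is at most
$$
\sum_{k=0}^Kn_k\Big(\frac{\delta}{2Kn_k}\Big)^2\le\frac{(K+1)\delta^2}{4K^2}\le\frac\delta2 .
$$
Outside this event, every $p_h$ lies in its ball, so $M^*\in\mathcal M_t$. By Eq. (3), $q_h^t$ lies in the same ball, whose diameter is at most $\sqrt6\,r_t(h)$. $\square$

*Proof of Theorem 1.* Let $\mathcal F_{t-1}$ be generated by the first $t-1$ episodes and the choices $(\pi_i,M_i)_{i\le t}$. Define
$$
B^t=\sum_{k=0}^Kd\big(p_{H_k^t},q^t_{H_k^t}\big),\qquad W^t=Y^t+B^t\in[0,K+2].
$$
Lem. 1 says that $E[W^t|\mathcal F_{t-1}]\ge V_{\pi_t}(M_t)$.

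Apply Lem. 2 to this filtration with $\xi_t=W^t/(K+2)$, $I_t=1$, $m=1$ and $c=2/\delta$. Its conclusion fails with probability at most $\delta^2/2$. So with probability at least $1-\delta$, both it and the conclusion of Lem. 3 hold. On this event, Eq. (3) gives $E[W^t|\mathcal F_{t-1}]\ge V_{\pi^*}(M^*)$ for every $t$. Hence, for every $T$,
$$
R(T)\le\sum_{t=1}^TB^t+\sum_{t=1}^T\big(E[W^t|\mathcal F_{t-1}]-W^t\big)\le\sum_{t=1}^TB^t+(K+2)\sqrt{T\log(2T/\delta)}.\tag{5}
$$

**Bounding Eq. (5).** A history visited $n\ge1$ times has counts $0,1,\dots,n-1$ at those visits, and
$$
\sum_{j=0}^{n-1}\frac1{\sqrt{\max\{1,j\}}}\le2+\int_1^n\frac{dx}{\sqrt x}=2\sqrt n .
$$
The $n_k$ histories of length $k$ receive $T$ visits in total. By Eq. (4) and the Cauchy–Schwarz inequality,
$$
\sum_{t=1}^TB^t\le\sum_{k=0}^K\sqrt{6m_kL_T}\,\sum_{h_k}2\sqrt{N^{T+1}(h_k)}\le2\sqrt{6TL_T}\,\sum_{k=0}^K\sqrt{m_kn_k}.\tag{6}
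$$
Finally, $m_kn_k\le|\mathcal S||\mathcal X|$ for $k<K$, and $m_Kn_K=2|\mathcal S||\mathcal X|$. Since
$$
2\sqrt6\,(K+\sqrt2)\le2\sqrt6\,(1+\sqrt2)K<12K\qquad\text{and}\qquad K+2\le4K,
$$
Eqs. (5) and (6) give the theorem. $\square$

*Remark.* In [16], the theorem is deduced from a bound on the regret over the episodes with $V_{\pi^*}(M^*)-Y^t\ge\epsilon$ [16, Lem. 3]. That intermediate bound cannot hold as stated, because the episodes are selected by their outcomes. If $Y$ is an independent fair coin and $\epsilon=1/2$, their regret grows like $T/4$. The proof above sums over all episodes and is unaffected.

### Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* The hypothesis gives $m_kn_k\le2\cdot4^{k-K}|\mathcal S||\mathcal X|$ for $0\le k\le K$. Thus $\sum_k\sqrt{m_kn_k}\le2\sqrt{2|\mathcal S||\mathcal X|}$. Also $K+2\le2^{K+1}\le2\sqrt{|\mathcal S||\mathcal X|}$ and $\log(2T/\delta)\le L_T$. Eqs. (5) and (6) now give the claim, since $8\sqrt3+2<16$. $\square$

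*Proof of Theorem 2.* Give $M_t$ the true law of $S_1$, as in Sec. 2.1. Since $M^*$ satisfies $\mathcal C$, Eq. (3) still holds, and so the proof of Thm. 1 applies unchanged. On the event used there, both $M^*$ and $M_t$ satisfy $\mathcal C$. The term $k=0$ of $B^t$ vanishes, and each term $k\ge1$ is at most $\|\mathcal C_k\|_1$. Therefore $\sum_{t\le T}B^t\le\|\mathcal C\|_1T$. Insert the smaller of this bound and Eq. (6) into Eq. (5). $\square$
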